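\documentclass[10pt]{article}

\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[titletoc,toc,title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\inr}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Label Complexity of the Search Problem in Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labelled examples are needed to learn one component of a $k$-component mixture when unlabelled data are plentiful. Ray, Neeman, Sanghavi and Shakkottai, who named this the search problem, showed that about $\log k$ labels suffice when the means are linearly independent and the target stands out by a margin. We make no assumption on the means.

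For mixtures of identity-covariance Gaussians in $\R^d$, with a target of weight at least $1/k$, $\ell$ labelled samples and $n\ge\poly(d,k,\ell)$ unlabelled ones, we show that the minimax squared error is, up to constant factors,
\[
\frac1\ell\,\min\Big\{d,\ \log k\cdot(2\ell)^{\Theta(\log k/\log n)}\Big\}.
\]
A spectral algorithm attains this in time polynomial in $n$. Thus the labels that would be needed to point out the target in a known mixture suffice to learn it in an unknown one, even when there are far too few unlabelled samples to estimate all the means. The algorithm also applies to noisy mixed linear regression, and to mixtures of arbitrary distributions whose unlabelled samples come in small groups.
\end{abstract}

\section{Introduction}

Data are often pooled from many populations although only one of them is of interest. \cite{RNSS} called the task of learning that one population, with the help of some side information about it, the {\bf search problem} in mixture models. They asked whether it can be solved more cheaply than the problem of learning the whole mixture.

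The most natural side information is a few labelled examples. Consider a mixture of $k$ Gaussians $\normal(\mu_i,I_d)$, together with $\ell$ samples known to come from the first one. Their average estimates $\mu_1$ with squared error $d/\ell$. If the mixture were known, we would only have to choose among $k$ candidates, and the squared error would be $O(\log k/\ell)$. The question is how much of this gap unlabelled data can close.

The algorithms of \cite{RNSS} use logarithmically many labels. However, they need the means to be linearly independent, and their error grows with the condition number. Under these assumptions the unlabelled data already determine every component, and the labels serve to select one. Without them, mixtures with different means can be almost identical as distributions, so there is no reliable list to select from. The labels must then do part of the estimation, and it is not clear that a few of them can.

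{\bf Main contributions:}
We determine the tradeoff between labelled and unlabelled samples for Gaussian mixtures whose means need not be separated, linearly independent or bounded (Theorem~\ref{thm:law}). For a target of weight at least $1/k$, it has the following consequences.
\begin{itemize}
\item The known-mixture error $O(\log k/\ell)$ is attained with $\poly(d)\,k^{O(\log 2\ell)}$ unlabelled samples and time. For large $d$, $k$ and $\ell$, the exponent must be of order $\log\ell$.
\item For any fixed $\gamma>0$, polynomially many unlabelled samples and polynomial time give squared error $O(\log k/\ell^{1-\gamma})$. With $n=k^a$ unlabelled samples and $\ell$ a fixed power of $k$ no larger than $k$, the best $\gamma$ is $2/a+O(1/a^2)$.
\end{itemize}

The upper bounds come from a general procedure (Theorem~\ref{thm:general}). Suppose that unlabelled samples arrive in groups of $2m$ from the same component, that the target has covariance at most $\sigma^2I$, and that the other components are arbitrary distributions. Then $O(mk^{1/m}\sigma^2/\epsilon^2)$ labels give the target's mean to accuracy $\epsilon$, and the exponent $1/m$ is optimal. A single Gaussian sample can be split into such a group. A variant handles mixed linear regression without groups.

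\subsection{Related Work}

We discuss the three closest lines of work here, and compare the bounds in Section~\ref{sec:comparison}.

{\bf Learning with few labels:}
\cite{CC} weighed labelled against unlabelled samples in identifiable mixtures. Precise answers are known for two Gaussian components [\citealt{LM,TYSY}], and \cite{Dan} treat nonparametric mixtures. In the semi-verified model of \cite{CSV}, the unlabelled data contain arbitrary outliers, and trusted samples are used to choose from a list of candidates. \cite{CCKL} showed that for a Gaussian target the size of this list can be independent of the dimension at any accuracy.

{\bf High-order moments:}
\cite{DK20} observed that the vectors $u$ for which $u^{\otimes m}$ lies near a given $k$-dimensional space have a small cover, and the quantity $k^{1/m}$ appears in their bound. \cite{LL} showed how to represent such a space by iterated projections, without writing down any large tensor. \cite{DK25} made this a general technique. Our lifting step uses the same representation. Recent polynomial-time results include density estimation for Gaussian location mixtures [\citealt{TH}] and learning mixtures of linear regressions [\citealt{MLR}]. All of these papers concern unlabelled data alone. Our main new ingredient is the deflation step of Section~\ref{sec:deflation}, which uses labels to locate the target without enumerating a cover.

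{\bf Grouped samples:}
A mixture of $k$ arbitrary distributions is identifiable from groups of size $2k-1$, and in general not from smaller ones [\citealt{RSS,VS}]. For separated mixtures of regressions, \cite{Kong1} use groups of size about $\sqrt k$, and \cite{Kong2} reach logarithmic size at quasi-polynomial cost. \cite{Jain} estimate a subspace from clipped gradients in small groups, so that the other components need few assumptions. We apply that idea to tensor powers.

\section{Basic Idea and Algorithm}\label{sec:basic}

We describe the method in a setting with grouped samples. Section~\ref{sec:models} applies it to particular models, including ones that have no groups.

{\bf Setting:}
The mixture is $\sum_{i=1}^k\alpha_ig_i$, where $k\ge2$ and $g_1,\dots,g_k$ are unknown distributions on $\R^d$. The target $g_1$ has mean $\mu_1$, covariance at most $\sigma^2I$, and weight $\alpha_1\ge\alpha$. Nothing is assumed about $g_2,\dots,g_k$; they need not have means. An unlabelled \emph{group} is produced by drawing a hidden index $i$ with probability $\alpha_i$, and then $2m$ independent samples $x_1,\dots,x_{2m}$ from $g_i$.

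{\bf Search problem:}
We are given $k$, $\sigma$, $\alpha$ and an accuracy $\epsilon$, and must find $\hat\mu_1$ with $\|\hat\mu_1-\mu_1\|\le\epsilon$.

{\bf Side information:}
We may draw independent labelled samples from $g_1$. The algorithm keeps a current estimate $\nu$, and we write $u=\mu_1-\nu$ for its error. A \emph{hint of variance $\tau^2$} is the average of $\lceil\sigma^2/\tau^2\rceil$ fresh labelled samples, minus $\nu$. It has mean $u$ and covariance at most $\tau^2I$. Its noise may have length $\tau\sqrt d$, which is typically much larger than $\|u\|$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $c,C$ are positive universal constants that may change from line to line. Running times count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition as primitives of polynomial cost.

\subsection{General Procedure}

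\begin{theorem}\label{thm:general}
There is a universal constant $C_0\ge2$ with the following property. Let $m\ge1$ be an integer and let $0<\epsilon\le\sigma$. With probability at least $0.94$, Algorithm~\ref{alg:search} returns $\hat\mu_1$ with $\|\hat\mu_1-\mu_1\|\le\epsilon$. It uses at most
\[
C_0\,m\,k^{1/m}\,\sigma^2/\epsilon^2
\]
labelled samples. The number of unlabelled groups and the running time are at most $(dk/\alpha)^C(2\sigma/\epsilon)^{Cm}$.
\end{theorem}

The number of labels depends on neither $d$ nor $\alpha$. It is what averaging would need in dimension $mk^{1/m}$. With $m=\lceil\log k\rceil$ it is $O(\sigma^2\log k/\epsilon^2)$, and the running time is then polynomial for each fixed ratio $\sigma/\epsilon$.

The algorithm alternates two steps. The first uses unlabelled groups to find a space of dimension at most $k$ that nearly contains $u^{\otimes t}$, for some $t\le m$. The second uses hints to turn this into a space of dimension about $tk^{1/t}$ that nearly contains $u$ itself. Inside that space, we can afford to estimate $u$ by averaging.

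\subsubsection{The Lifting Step}

A \emph{chain of order $t$} is a sequence of matrices $U_s\in\R^{k_{s-1}d\times k_s}$, $1\le s\le t$, with orthonormal columns, where $k_0=1$ and $k_s=\min\{k,k_{s-1}d\}$. It defines
\[
V_0=1,\qquad V_s=(V_{s-1}\otimes I_d)\,U_s,\qquad P=V_tV_t^T .
\]
Each $V_s$ has orthonormal columns, so $P$ is an orthogonal projection on $(\R^d)^{\otimes t}$ of rank at most $k$. We never form $V_s$ or $P$. For vectors $x_j\in\R^d$ and $d\times d$ matrices $H_j$, the recursions
\begin{align*}
V_s^T(x_1\otimes\dots\otimes x_s)&=U_s^T\big([V_{s-1}^T(x_1\otimes\dots\otimes x_{s-1})]\otimes x_s\big),\\
V_s^T(H_1\otimes\dots\otimes H_s)V_s&=U_s^T\big([V_{s-1}^T(H_1\otimes\dots\otimes H_{s-1})V_{s-1}]\otimes H_s\big)U_s
\end{align*}
compute everything we need, including $\tr[P(H_1\otimes\dots\otimes H_t)]$, in time $\poly(t,k,d)$.

\begin{algorithm}[ht]
\caption{Finding a chain from unlabelled groups: the lifting step.}\label{alg:lift}
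\begin{algorithmic}[1]
\Require estimate $\nu$, radius $\rho$, order $t\le m$, accuracy $\eta\le\rho$, failure probability $\delta$
\Ensure a chain $U_1,\dots,U_t$
\State change the unit of length so that $\rho^2+\sigma^2=1$
\State let $\beta=2tkd\,\eta^{-t}$, \ $\zeta=\alpha\eta^{2t}/(8t^2)$, \ $n_0=\lceil t\beta^4/(\delta\zeta^2)\rceil$
\For{$s=1,\dots,t$}
\State draw $n_0$ fresh groups
\State for each group, let $Y=(V_{s-1}^T\otimes I_d)\bigotimes_{j=1}^s(x_j-\nu)$ and $Y'=(V_{s-1}^T\otimes I_d)\bigotimes_{j=1}^s(x_{m+j}-\nu)$
\State let $\bar Y=Y1_{\{\|Y\|\le\beta\}}$ and $\bar Y'=Y'1_{\{\|Y'\|\le\beta\}}$
\State let $\hat A$ be the average of $\frac12(\bar Y\bar Y'^T+\bar Y'\bar Y^T)$ over the groups
\State let the columns of $U_s$ be eigenvectors for the $k_s$ largest eigenvalues of $\hat A$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lift}
If $\|u\|\le\rho$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:lift} satisfies $\|(I-P)u^{\otimes t}\|\le\eta^t$. With $S=\sqrt{\rho^2+\sigma^2}$, the number of groups used is at most
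\[
C\,t^{10}(kd)^4\,\alpha^{-2}\delta^{-1}\,(S/\eta)^{8t}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lift}. Truncation may distort the other components beyond recognition. But $\bar Y$ and $\bar Y'$ remain independent and identically distributed given the hidden index, so $\E\hat A$ is still positive semi-definite of rank at most $k$. This is all we use about those components.

\subsubsection{The Deflation Step}\label{sec:deflation}

\begin{algorithm}[ht]
\caption{Improving the estimate from hints: the deflation step.}\label{alg:deflate}
\begin{algorithmic}[1]
\Require estimate $\nu$, radius $\rho$, a chain of order $t$, a parameter $0<\lambda\le1/5$
\Ensure a new estimate $\nu'$
\State let $D=\lceil k^{1/t}\lambda^{-6}\rceil$ and $\tau^2=\lambda^3\rho^2/D$, and draw hints $v_1,\dots,v_{2t}$ of variance $\tau^2$
\For{$s=1,\dots,t$}
\State let $B_s$ be the $d\times d$ matrix with entries $(B_s)_{ij}=\tr[P(H_1\otimes\dots\otimes H_{s-1}\otimes e_ie_j^T\otimes I_d^{\otimes(t-s)})]$
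\State let $E_s$ be the span of the top $\min\{D,d\}$ eigenvectors of $B_s$
\State let $Q_s$ be the orthogonal projection onto $E_s^\perp$, and let $H_s=Q_s(v_sv_s^T+\tau^2I_d)Q_s$
\EndFor
\State let $\Pi$ be the orthogonal projection onto $E_1+\dots+E_t$
\State return $\nu'=\nu+\Pi(v_{t+1}+\dots+v_{2t})/t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:deflate}
Suppose that $\|u\|\le\rho$ and $\|(I-P)u^{\otimes t}\|\le(\lambda^3\rho)^t$. Then with probability at least $1-11\lambda$ the output of Algorithm~\ref{alg:deflate} satisfies $\|\mu_1-\nu'\|\le2\lambda\rho$.
\end{lemma}

The full analysis is in Appendix~\ref{app:deflate}. Its main idea is already visible when all inputs are exact. Define
\begin{equation}\label{eq:T}
T_s=\tr\big[P(H_1\otimes\dots\otimes H_s\otimes I_d^{\otimes(t-s)})\big].
\end{equation}
Each $B_s$ is positive semi-definite, and its $(D+1)$th eigenvalue is at most its trace divided by $D$. Hence
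\begin{equation}\label{eq:facts}
T_0\le k,\qquad \tr B_s=T_{s-1},\qquad T_s=\tr(B_sH_s),\qquad \|Q_sB_sQ_s\|\le T_{s-1}/D .
\end{equation}

\begin{lemma}\label{lem:exact}
Suppose that $\|u\|=1$ and $Pu^{\otimes t}=u^{\otimes t}$, and run the loop of Algorithm~\ref{alg:deflate} with $v_s=u$ and $\tau=0$. Then $\min_s\|Q_su\|^4\le k^{1/t}/D$.
\end{lemma}
\begin{proof}
By \eqref{eq:facts}, $T_s=u^TQ_sB_sQ_su\le T_{s-1}/D$, so $T_t\le kD^{-t}$. Since $P\succeq u^{\otimes t}(u^{\otimes t})^T$, we also have $T_t\ge\prod_su^TH_su=\prod_s\|Q_su\|^4$.
\end{proof}

Each pass through the loop divides the total mass $T_s$ by $D$. The mass belonging to the target falls only by a constant factor, unless $u$ is close to $E_s$. The total starts at $k$ or less, so once $D$ is a large multiple of $k^{1/t}$, some $E_s$ must be close to $u$. The argument tolerates noisy hints because $B_s$ is fixed before $v_s$ is used. The noise then contributes $O(\tau^2\tr B_s)$ to $T_s$ on average, with no factor of $d$.

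The matrices $B_s$ play the role of the matrix $\sum_i\alpha_i\inr{\mu_i}{v}\mu_i\mu_i^T$ of \cite{RNSS}, which reweights the components by their agreement with a single vector $v$. Here the reweighting is repeated with independent hints, and the dominant directions are removed each time.

\subsubsection{Combining the Two Steps}

\begin{algorithm}[ht]
\caption{Searching for a component with labelled samples.}\label{alg:search}
\begin{algorithmic}[1]
\Require $k,\sigma,\alpha,m,\epsilon$
\Ensure $\hat\mu_1$
\State draw two labelled samples $x,x'$
\State run Algorithm~\ref{alg:lift} with $\nu=x$, $\rho=10\sigma\sqrt d$, $t=1$, $\eta=\sigma$, $\delta=1/100$
\State let $\nu=x+P(x'-x)$ and $\rho=11\sigma\sqrt k$
\While{$\rho>\epsilon$}
\State let $\phi=\rho/\epsilon$, \ $\lambda=2^{-10}\phi^{-1/9}$, \ $t=\min\{m,\lceil2\log k/\log\phi\rceil\}$
\State run Algorithm~\ref{alg:lift} with $\nu$, $\rho$, $t$, $\eta=\lambda^3\rho$, $\delta=\lambda$
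\State replace $\nu$ by the output of Algorithm~\ref{alg:deflate}, and $\rho$ by $2\lambda\rho$
\EndWhile
\State return $\nu$
\end{algorithmic}
\end{algorithm}

While the error is large, Algorithm~\ref{alg:search} uses a low order and shrinks the radius quickly. This is why the early rounds add no logarithmic factor to the number of labels. Appendix~\ref{app:general} does the accounting and proves Theorem~\ref{thm:general}.

\section{Specific Models}\label{sec:models}

We now apply the general procedure. Upper bounds not proved here are proved in Appendix~\ref{app:models}, and all lower bounds in Appendix~\ref{app:lower}.

\subsection{Gaussian Mixture Model with Spherical Covariance}

{\bf The model:}
The components are $g_i=\normal(\mu_i,I_d)$ with arbitrary means. We have $\ell\ge1$ samples from $g_1$ and $n$ ordinary, ungrouped samples from the mixture. Let $\risk(\ell,n,k,d)$ be the infimum of all $\epsilon^2$ for which some estimator satisfies $\|\hat\mu_1-\mu_1\|\le\epsilon$ with probability at least $0.9$, on every such mixture with at most $k$ components and $\alpha_1\ge1/k$. The following is our main result.

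\begin{theorem}\label{thm:law}
\begin{enumerate}
\item[(a)] If $n\ge(2dk\ell)^C$, then
\[
\frac c\ell\min\Big\{d,\ \log k\cdot(2\ell)^{\frac{\log k}{8\log n}}\Big\}
\ \le\ \risk(\ell,n,k,d)\ \le\
\frac C\ell\min\Big\{d,\ \log k\cdot(2\ell)^{\frac{C\log k}{\log n}}\Big\}.
\]
\item[(b)] Fix $0<b\le1$ and $a\ge2C$, and let $d=k$, $\ell=\lceil k^b\rceil$ and $n=\lceil k^a\rceil$. For all large $k$,
\[
\ell^{-1+\frac2{a+C}}\ \le\ \risk(\ell,n,k,d)\ \le\ \ell^{-1+\frac2{a-C}}.
\]
\end{enumerate}
Both upper bounds are attained in time polynomial in $n$.
\end{theorem}

{\bf Forming groups:}
We use the standard device of splitting a Gaussian sample, also known as data fission [\citealt{Leiner}]. Given $x\sim\normal(\mu_i,I)$, draw independent $z_1,\dots,z_J\sim\normal(0,I)$ with average $\bar z$, and set
\begin{equation}\label{eq:split}
x_j=x+\sqrt J\,(z_j-\bar z),\qquad 1\le j\le J .
\end{equation}
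These vectors are jointly Gaussian, and $\mathrm{Cov}(x_j,x_{j'})=I+J(1_{\{j=j'\}}-1/J)I$. So they are independent samples from $\normal(\mu_i,JI)$, and producing them does not require knowing $i$.

\begin{corollary}\label{cor:gmm}
Let $m\ge1$ and $J=\lceil C_0mk^{1/m}\rceil$. With $\ell$ labelled samples, and $(dk/\alpha)^C(2\ell)^{Cm}$ unlabelled samples and time, one can find $\hat\mu_1$ such that $\|\hat\mu_1-\mu_1\|^2\le J/\ell$ with probability at least $0.94$.
\end{corollary}
\begin{proof}
Split every sample by \eqref{eq:split}. Since $J\ge2m$, each unlabelled sample yields a group. Apply Theorem~\ref{thm:general} with $\sigma^2=J$ and $\epsilon^2=J/\ell$. It asks for at most $C_0mk^{1/m}\ell$ labelled samples, and splitting has given us $J\ell$.
\end{proof}

{\bf Unknown variances:}
\cite{RNSS} allow each component its own unknown variance. In high dimension we can allow this too, because the directions orthogonal to the means supply noise of the right variance for \eqref{eq:split}.

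\begin{corollary}\label{cor:var}
Let $g_i=\normal(\mu_i,\sigma_i^2I_d)$, where $\sigma_1\le1$ and $\|\mu_i\|,\sigma_i\le R$ for all $i$ and a known $R\ge1$. Let $J$ be as in Corollary~\ref{cor:gmm}, and suppose that $d\ge(J+1)k$. With $\ell$ labelled samples, and $(dkR/\alpha)^C(2\ell)^{Cm}$ unlabelled samples and time, one can achieve squared error $8J/\ell$ with probability at least $0.9$.
\end{corollary}

{\bf Remarks:}
Taking $m=\lceil\log k\rceil$ in Corollary~\ref{cor:gmm} gives squared error $O(\log k/\ell)$ at cost $(d/\alpha)^Ck^{O(\log2\ell)}$. The case $\ell=1$ needs no labels at all, since any point is a labelled example for its own component. If all weights are at least $\alpha$, it moves a fresh point, with probability $0.94$ and in polynomial time, to within $O(\sqrt{\log k})$ of its mean. This is the scale at which clustering becomes possible [\citealt{RV,LL,DK25}]. Larger $\ell$ takes us below that scale.

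\subsection{Mixed Regression}

{\bf The model:}
A sample from the $i$th component is a pair $(x,y)$ with $x\sim\normal(0,I_d)$ and $y=\inr{x}{\mu_i}+\xi$, where $\xi\sim\normal(0,\sigma_i^2)$ is independent of $x$. We know a number $\sigma$ with $2(\|\mu_1\|^2+\sigma_1^2)\le\sigma^2$. The other slopes and noise levels are arbitrary, and the unlabelled samples are not grouped.

{\bf Hints and the matrix $\hat A$:}
For a labelled sample, $yx$ has mean $\mu_1$ and covariance $(\|\mu_1\|^2+\sigma_1^2)I+\mu_1\mu_1^T\preceq\sigma^2I$. We use these vectors as the labelled samples of Section~\ref{sec:basic}. In the lifting step we split the covariate $x$, and weight each sample by a cosine of its residual $y-\inr{x}{\nu}$. The weight takes the place of truncation.

\begin{theorem}\label{thm:mlr}
In this model, for $m\ge1$ and $0<\epsilon\le\sigma$, one can find $\mu_1$ to accuracy $\epsilon$ with probability at least $0.94$ from $C_0mk^{1/m}\sigma^2/\epsilon^2$ labelled samples, and $(dk/\alpha)^C(2\sigma/\epsilon)^{Cm}$ unlabelled samples and time.
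\end{theorem}

\subsection{Models with Natural Groups}

{\bf Topic models:}
Suppose that each document has a single topic, and that $\mu_i$ is the word distribution of topic $i$. A document of $2\lceil\log k\rceil$ words is then a group. Let $q$ be a known positive distribution on words with $\mu_1\le\kappa q$, and encode the word $w$ as $e_w/\sqrt{q(w)}$. The target then has covariance at most $\kappa I$. By Cauchy--Schwarz, Euclidean error in this encoding bounds $\ell_1$ error in the word distribution. So $O(\kappa\log k/\epsilon^2)$ labelled words give $\mu_1$ to $\ell_1$ error $\epsilon\le1$, for any vocabulary size and any other topics.

{\bf Subspace clustering:}
Suppose that $g_1=\normal(0,\Sigma_1)$, where $\Sigma_1$ is the projection onto a subspace plus $\sigma_0^2I$, and that groups are available. The statistic $xx^T$ has covariance at most $2(1+\sigma_0^2)^2I$. Theorem~\ref{thm:general} therefore recovers $\Sigma_1$ in Frobenius norm, with no condition on the angles between the subspaces. The number of labels does not depend on their dimensions.

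\subsection{Comparison}\label{sec:comparison}

We compare methods for the Gaussian mixture model with $\alpha=1/k$ and accuracy $\epsilon\le1$. Our algorithm uses $O(\log k/\epsilon^2)$ labels in time $\poly(d)\,k^{O(\log(2+\log k/\epsilon^2))}$. For any fixed $\gamma>0$, it uses $O((\log k/\epsilon^2)^{1+\gamma})$ labels in polynomial time.

Projecting the labelled average onto the top $k$ principal components needs order $k/\epsilon^2$ labels. Selecting from the covers of \cite{DK20} needs order $m^2k^{1/m}/\epsilon^2$ labels, up to a logarithmic factor. But that method works with full tensors of order $2m$, and the cover has size exponential in $m^2k^{1/m}$. Selecting from the list of \cite{CCKL} needs $O(\log^2k/\epsilon^4)$ labels. Their algorithm tolerates arbitrary outliers, and takes $d^{O(\log^2k/\epsilon^2)}+\exp\exp\tilde O(\log^2k/\epsilon^2)$ samples and time. We know of no earlier polynomial-time method that uses $k^{o(1)}$ labels at constant accuracy without assumptions on the means.

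One could also estimate all the means first and then select one. At an accuracy that is inverse polynomial in $k$, the first stage can require $\exp(k^{\Omega(1)})$ samples even for uniform mixtures [\citealt{RV}; see also \citealt{MV}]. Our algorithm matches the label complexity of this approach with $\poly(d)\,k^{O(\log k)}$ unlabelled samples.

When the assumptions of \cite{RNSS} do hold, their error tends to zero with $n$ for a fixed number of labels. By Theorem~\ref{thm:law}, no such guarantee holds uniformly over all mixtures.

\section{Lower Bounds}

The lower bounds in Theorem~\ref{thm:law} place the means on a coset of a binary linear code, inside a small cube. All cosets have the same low-order moments, so the unlabelled data say almost nothing about which one is present. Every vertex lies in some coset, so the labels must find the target among all the vertices. The same construction applies to our other results.

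\begin{theorem}\label{thm:lower}
Let $\epsilon\le\sigma/8$ and $\alpha=1/k$. In the setting of Theorem~\ref{thm:general}, any estimator with accuracy $\epsilon$ and success probability $0.9$ needs at least
\[
c\,\min\big\{d,\ \max\{k^{1/m},\log k\}\big\}\,\sigma^2/\epsilon^2
\]
labelled samples, even if it is told the exact distribution of a group. In the setting of Theorem~\ref{thm:mlr} it needs $c\min\{d,\log k\}\sigma^2/\epsilon^2$ labelled samples, even if it is told the mixture.
\end{theorem}

For large $d$, the number of labels in Theorem~\ref{thm:general} is therefore optimal up to a constant when $m$ is fixed or of order $\log k$, and up to a factor $O(m)$ in between.

Finally, without groups some knowledge of the covariance is necessary. This follows from the moment-matching mixtures of \cite{DKS}.

\begin{proposition}\label{prop:cov}
Let $k\ge3$. Consider mixtures of $k$ Gaussians with a common unknown covariance $I/2\preceq\Sigma\preceq I$ and with $\alpha_1\ge1/(22k)$. If $\ell\le d/160$ and $n\le4^k/500$, then no estimator has accuracy $1/7$ with probability $0.9$ on all of them.
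\end{proposition}

\section{Conclusion and Discussion}

A few labels are enough to learn one component of a mixture even when the unlabelled sample is far too small to reveal the components. For Gaussian location mixtures, $n$ unlabelled samples reduce the effective dimension of the problem to $\log k\cdot(2\ell)^{\Theta(\log k/\log n)}$, and this reduction can be computed efficiently.

Our constants and polynomial factors are large, and we have not tested the algorithm on data. We have also not covered latent Dirichlet allocation with mixed-topic documents, subspace clustering without groups, or unequal variances in low dimension. For single-topic documents, it would be interesting to remove the factor $\kappa$. That would give a total variation guarantee with no assumption on any component.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1986)]{ABI}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
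\emph{Journal of Algorithms}, 7(4):567--583, 1986.

\bibitem[arXiv:2612.50967(2027)]{MLR}
Learning mixtures of linear regressions in polynomial time.
Preprint, arXiv:2612.50967, 2027.

\bibitem[Castelli and Cover(1996)]{CC}
V.~Castelli and T.~M. Cover.
The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter.
\emph{IEEE Transactions on Information Theory}, 42(6):2102--2117, 1996.

\bibitem[Charikar et~al.(2017)]{CSV}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data.
In \emph{STOC}, 2017.

\bibitem[Chen et~al.(2025)]{CCKL}
Z.~Chen, S.~Compton, D.~M. Kane, and J.~Li.
High-accuracy list-decodable mean estimation.
Preprint, 2025.

\bibitem[Dan et~al.(2018)]{Dan}
C.~Dan, L.~Leqi, B.~Aragam, P.~Ravikumar, and E.~P. Xing.
Sample complexity of nonparametric semi-supervised learning.
arXiv:1809.03073, 2018.

\bibitem[Diakonikolas and Kane(2020)]{DK20}
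I.~Diakonikolas and D.~M. Kane.
Small covers for near-zero sets of polynomials and learning latent variable models.
In \emph{FOCS}, 2020.

\bibitem[Diakonikolas and Kane(2025)]{DK25}
I.~Diakonikolas and D.~M. Kane.
Implicit high-order moment tensor estimation and learning latent variable models.
In \emph{FOCS}, 2025. arXiv:2411.15669.

\bibitem[Diakonikolas et~al.(2017)]{DKS}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{FOCS}, 2017.

\bibitem[Do and Dao(2026)]{TH}
Do Ngoc Tuan and Dao Quang Hiep.
Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures.
arXiv:2611.36890, 2026.

\bibitem[Jain et~al.(2024)]{Jain}
A.~Jain, R.~Sen, W.~Kong, A.~Das, and A.~Orlitsky.
Linear regression using heterogeneous data batches.
In \emph{NeurIPS}, 2024.

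\bibitem[Kong et~al.(2020a)]{Kong1}
W.~Kong, R.~Somani, Z.~Song, S.~Kakade, and S.~Oh.
Meta-learning for mixed linear regression.
In \emph{ICML}, 2020.

\bibitem[Kong et~al.(2020b)]{Kong2}
W.~Kong, R.~Somani, S.~Kakade, and S.~Oh.
Robust meta-learning for mixed linear regression with small batches.
In \emph{NeurIPS}, 2020.

\bibitem[Leiner et~al.(2023)]{Leiner}
J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas.
Data fission: splitting a single data point.
\emph{Journal of the American Statistical Association}, published online 2023.

\bibitem[Lelarge and Miolane(2019)]{LM}
M.~Lelarge and L.~Miolane.
Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting.
arXiv:1907.03792, 2019.

\bibitem[Li and Liu(2022)]{LL}
J.~Li and A.~Liu.
Clustering mixtures with almost optimal separation in polynomial time.
In \emph{STOC}, 2022.

\bibitem[Moitra and Valiant(2010)]{MV}
A.~Moitra and G.~Valiant.
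Settling the polynomial learnability of mixtures of Gaussians.
In \emph{FOCS}, 2010.

\bibitem[Rabani et~al.(2014)]{RSS}
Y.~Rabani, L.~J. Schulman, and C.~Swamy.
Learning mixtures of arbitrary distributions over large discrete domains.
In \emph{ITCS}, 2014.

\bibitem[Ray et~al.(2016)]{RNSS}
A.~Ray, J.~Neeman, S.~Sanghavi, and S.~Shakkottai.
The search problem in mixture models.
arXiv:1610.00843, 2016.

\bibitem[Regev and Vijayaraghavan(2017)]{RV}
O.~Regev and A.~Vijayaraghavan.
On learning mixtures of well-separated Gaussians.
In \emph{FOCS}, 2017. arXiv:1710.11592.

\bibitem[\c{T}ifrea et~al.(2023)]{TYSY}
A.~\c{T}ifrea, G.~Y\"uce, A.~Sanyal, and F.~Yang.
Can semi-supervised learning use all the data effectively? A lower bound perspective.
arXiv:2311.18557, 2023.

\bibitem[Vandermeulen and Scott(2019)]{VS}
R.~A. Vandermeulen and C.~D. Scott.
An operator theoretic approach to nonparametric mixture models.
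\emph{Annals of Statistics}, 47(5):2704--2733, 2019.

\end{thebibliography}

\begin{appendices}

\section{Analysis of the Lifting Step}\label{app:lift}

We first record a perturbation bound that needs no eigenvalue gap.

\begin{lemma}\label{lem:gapfree}
Let $A\succeq0$ have rank at most $k$, and let $\hat A$ be symmetric with $\|\hat A-A\|\le\zeta$. Let $Q$ be the projection onto the orthogonal complement of the top $k$ eigenvectors of $\hat A$, with $Q=0$ if the dimension is at most $k$. Then $QAQ\preceq2\zeta I$. In particular, if $A\succeq\alpha yy^T$ then $\|Qy\|\le\sqrt{2\zeta/\alpha}$.
\end{lemma}
\begin{proof}
By Weyl's inequality the $(k+1)$th eigenvalue of $\hat A$ is at most $\zeta$. Hence $Q\hat AQ\preceq\zeta I$, and so $QAQ\preceq2\zeta I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We work in units where $S=1$, and write $\E_i$ for expectation over a group from component $i$. Fix $s$ and condition on $U_1,\dots,U_{s-1}$. Given $i$, the vectors $\bar Y$ and $\bar Y'$ are independent and identically distributed. Therefore
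\[
A:=\E\hat A=\sum_{i=1}^k\alpha_i\,\bar y_i\bar y_i^T,\qquad\text{where }\bar y_i=\E_i\bar Y .
\]
Each term in the average $\hat A$ has Frobenius norm at most $\beta^2$, so $\E\|\hat A-A\|_F^2\le\beta^4/n_0$. By Markov's inequality, $\|\hat A-A\|\le\zeta$ with probability at least $1-\delta/t$. In that case Lemma~\ref{lem:gapfree} gives
\[
\|(I-U_sU_s^T)\bar y_1\|\le\sqrt{2\zeta/\alpha}=\eta^t/(2t).
\]

Next we bound the effect of truncation on the target. Let $y_1=\E_1Y=(V_{s-1}^T\otimes I)u^{\otimes s}$. The matrix $M=\E_1(x_1-\nu)(x_1-\nu)^T$ satisfies $M\preceq(\sigma^2+\|u\|^2)I\preceq I$. Hence
\[
\E_1YY^T=(V_{s-1}^T\otimes I)M^{\otimes s}(V_{s-1}\otimes I)\preceq I .
\]
Since $Y$ has at most $kd$ coordinates, $\E_1\|Y\|^2\le kd$. It follows that
\begin{equation}\label{eq:bias}
\|y_1-\bar y_1\|\le\E_1\|Y\|1_{\{\|Y\|>\beta\}}\le kd/\beta=\eta^t/(2t).
\end{equation}
So with probability at least $1-\delta$, for all $s\le t$,
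\begin{equation}\label{eq:step}
\|(I-U_sU_s^T)(V_{s-1}^T\otimes I)u^{\otimes s}\|\le\eta^t/t .
\end{equation}

Finally, let $r_s=(I-V_sV_s^T)u^{\otimes s}$. Then $r_0=0$, and the definition of $V_s$ gives
\[
r_s=r_{s-1}\otimes u+(V_{s-1}\otimes I)(I-U_sU_s^T)(V_{s-1}^T\otimes I)u^{\otimes s}.
\]
As $\|u\|\le1$, we get $\|r_s\|\le\|r_{s-1}\|+\eta^t/t$, and so $\|r_t\|\le\eta^t$. The number of groups is $tn_0\le2t^2\beta^4/(\delta\zeta^2)$, which is the stated bound.
\end{proof}

\section{Analysis of the Deflation Step}\label{app:deflate}

\begin{proof}[Proof of Lemma~\ref{lem:deflate}]
Rescaling does not change the spaces $E_s$, so we take $\rho=1$. Then $\|u\|\le1$ and $\tau^2\le1/D$. Let $\mathcal F_s$ be the $\sigma$-algebra generated by $v_1,\dots,v_s$, and note that $B_s$ and $Q_s$ are $\mathcal F_{s-1}$-measurable. Put
\[
H=H_1\otimes\dots\otimes H_t,\qquad G=(u^{\otimes t})^THu^{\otimes t}=\prod_{s=1}^tu^TH_su .
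\]

{\bf Step 1: $G$ is small on average.}
We have
\begin{equation}\label{eq:EH}
\E[H_s\mid\mathcal F_{s-1}]\preceq Q_s(uu^T+2\tau^2I)Q_s\preceq3I .
\end{equation}
Together with \eqref{eq:facts}, this gives
\[
\E[T_s\mid\mathcal F_{s-1}]\le u^TQ_sB_sQ_su+2\tau^2\tr B_s\le3T_{s-1}/D .
\]
Hence $\E T_t\le k(3/D)^t\le(3\lambda^6)^t$.

The matrices $H_s$ are positive semi-definite, so applying \eqref{eq:EH} for $s=t,t-1,\dots,1$ in turn gives $\E H\preceq3^tI$. The fixed vector $r=(I-P)u^{\otimes t}$ has norm at most $\lambda^{3t}$, and therefore $\E\,r^THr\le(3\lambda^6)^t$. Also $(Pu^{\otimes t})^TH(Pu^{\otimes t})\le\tr(PHP)=T_t$. Writing $u^{\otimes t}=Pu^{\otimes t}+r$, we get $G\le2T_t+2r^THr$, and so
\begin{equation}\label{eq:upperG}
\E G\le4(3\lambda^6)^t .
\end{equation}

{\bf Step 2: $G$ is rarely small if $u$ is far from every $E_s$.}
Let $w_s=\|Q_su\|$, and let $\mathcal B$ be the event that $w_s>\lambda$ for all $s\le t$. Condition on $\mathcal F_{s-1}$ and suppose that $w_s>\lambda$. Then
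\[
u^TH_su=W^2+\tau^2w_s^2,\qquad\text{where }W=\inr{Q_su}{v_s}.
\]
The variable $W$ has mean $w_s^2$ and variance at most $\tau^2w_s^2$. By Chebyshev's inequality, $W<w_s^2/2$ with probability at most $4\tau^2/w_s^2$. Thus
\[
\E\Big[\frac1{u^TH_su}\,\Big|\,\mathcal F_{s-1}\Big]\le\frac4{w_s^4}+\frac{4\tau^2}{w_s^2}\cdot\frac1{\tau^2w_s^2}\le\frac8{\lambda^4}.
\]
Now $1_{\mathcal B}/G$, read as zero outside $\mathcal B$, is the product of the variables $1_{\{w_s>\lambda\}}/(u^TH_su)$. Taking conditional expectations in turn gives
\begin{equation}\label{eq:lowerG}
\E[1_{\mathcal B}/G]\le(8/\lambda^4)^t .
\end{equation}

{\bf Step 3: the update.}
By Cauchy--Schwarz, \eqref{eq:upperG} and \eqref{eq:lowerG},
\[
\Pr(\mathcal B)^2\le\E[G]\,\E[1_{\mathcal B}/G]\le4(24\lambda^2)^t\le96\lambda^2,
\]
where we used $24\lambda^2\le1$. So with probability at least $1-10\lambda$ we have $\|(I-\Pi)u\|\le\min_sw_s\le\lambda$.

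The average $\bar v$ of the last $t$ hints is independent of $\Pi$ and has covariance at most $(\tau^2/t)I$. The rank of $\Pi$ is at most $tD$. Hence $\E\|\Pi(\bar v-u)\|^2\le D\tau^2=\lambda^3$, and $\|\Pi(\bar v-u)\|\le\lambda$ with probability at least $1-\lambda$. The lemma follows because $\mu_1-\nu'=(I-\Pi)u-\Pi(\bar v-u)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

{\bf Correctness:}
By Markov's inequality, $\|\mu_1-x\|\le10\sigma\sqrt d$ with probability at least $0.99$. Given this, Lemma~\ref{lem:lift} gives $\|(I-P)(\mu_1-x)\|\le\sigma$ with probability at least $0.99$. With the same probability, $\|P(\mu_1-x')\|\le10\sigma\sqrt k$. Since $\mu_1-\nu=(I-P)(\mu_1-x)+P(\mu_1-x')$, the loop starts with $\|u\|\le\rho$ except with probability $0.03$.

The values of $\rho,\phi,\lambda,t$ in the successive rounds are deterministic, and every round uses fresh samples. By Lemmas~\ref{lem:lift} and~\ref{lem:deflate}, a round preserves the inequality $\|u\|\le\rho$ except with probability $12\lambda$. A round replaces $\phi$ by
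\begin{equation}\label{eq:phi}
2\lambda\phi=2^{-9}\phi^{8/9},
\end{equation}
and $1<\phi\le11\sqrt k\,\sigma/\epsilon$ in every round. So $\phi$ falls by a factor of at least $2^9$ each time, and summing over the rounds gives $\sum\phi^{-1/2}\le\sum\phi^{-1/9}\le2$. The total failure probability is at most $0.03+12\cdot2^{-9}<0.06$.

{\bf Labelled samples:}
Either $t=m$ or $k^{1/t}\le\phi^{1/2}$. In both cases $k^{1/t}\le k^{1/m}\phi^{1/2}$. The number of labels used in a round is therefore
\[
2t\lceil\sigma^2/\tau^2\rceil\le2t+4tk^{1/t}\lambda^{-9}\frac{\sigma^2}{\rho^2}\le2t+Cmk^{1/m}\frac{\sigma^2}{\epsilon^2}\,\phi^{-1/2}.
\]
The last terms sum to $O(mk^{1/m}\sigma^2/\epsilon^2)$. To bound $\sum t$, we divide the rounds into three kinds.
\begin{enumerate}
\item There are at most $1+(\log k)/m\le k^{1/m}$ rounds with $\log\phi\le2(\log k)/m$. Each has $t\le m$.
\item If $2(\log k)/m<\log\phi\le2\log k$, then $t\le4\log k/\log\phi<2m$. By \eqref{eq:phi}, $\log\phi$ is multiplied by at most $8/9$ in each round. Summing a geometric series, these rounds contribute at most $18m$.
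\item If $\phi>k^2$, then $t=1$. There are at most $1+\log(11\sigma/\epsilon)/\log2^9\le2\sigma/\epsilon$ such rounds.
\end{enumerate}
As $\sigma\ge\epsilon$, the total number of labels is $O(mk^{1/m}\sigma^2/\epsilon^2)$.

{\bf Unlabelled groups and time:}
The first call to Algorithm~\ref{alg:lift} has $t=1$ and $S/\eta\le11\sqrt d$. Inside the loop, $S\le\rho+\sigma\le2\rho\sigma/\epsilon$, so $S/\eta\le2^{31}\phi^{1/3}\sigma/\epsilon$. Since $t\le1+2\log k/\log\phi$, we have $\phi^t\le k^2\phi\le11k^{5/2}\sigma/\epsilon$. Therefore
\begin{equation}\label{eq:cost}
(S/\eta)^t\le k\,(2^{31}\sigma/\epsilon)^{m+1}.
\end{equation}
Both $1/\delta$ and the number of rounds are $O(k\sigma/\epsilon)$. The bound on the number of groups now follows from Lemma~\ref{lem:lift}. Every matrix that is formed has at most $kd$ rows and columns, so the running time is polynomial in $m,k,d$ and the number of samples. \qed

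\section{Upper Bounds for the Specific Models}\label{app:models}

\subsection{Upper Bounds in Theorem~\ref{thm:law}}

{\bf Part (a):}
The labelled average has squared error at most $10d/\ell$ with probability $0.9$. For the other bound, let $C_1$ be the exponent in Corollary~\ref{cor:gmm}. Suppose that $n\ge(2dk\ell)^{4C_1}$, and take
\[
m=\min\Big\{\lceil\log k\rceil,\ \Big\lfloor\frac{\log n}{2C_1\log2\ell}\Big\rfloor\Big\}\ge1 .
\]
With $\alpha=1/k$, both $(dk/\alpha)^{C_1}$ and $(2\ell)^{C_1m}$ are at most $\sqrt n$, so the corollary applies. It gives the claim because $m\le3\log k$ and $k^{1/m}\le\max\{e,(2\ell)^{4C_1\log k/\log n}\}$.

{\bf Part (b):}
For a Gaussian target, Algorithm~\ref{alg:lift} can truncate at a lower level. Gaussian hypercontractivity states that $\|h\|_{L^p}\le(p-1)^{s/2}\|h\|_{L^2}$ for $p\ge2$ and any polynomial $h$ of degree at most $s$ in Gaussian variables. Apply this to the coordinates of $Y$. With Minkowski's inequality, it gives $\E_1\|Y\|^p\le(p^tkd)^{p/2}$. The truncation bias is at most $\E_1\|Y\|^p/\beta^{p-1}$, so the conclusion of \eqref{eq:bias} still holds with
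\[
\beta=2t\,p^tkd\,\eta^{-t/(p-1)} .
\]
With this choice, the factor $(S/\eta)^{8t}$ in Lemma~\ref{lem:lift} becomes $p^{4t}(S/\eta)^{4tp/(p-1)}$. In Corollary~\ref{cor:gmm} we have $\sigma/\epsilon=\sqrt\ell$. By \eqref{eq:cost}, the number of unlabelled samples is then at most
\[
C(m,p)\,(dk\ell/\alpha)^{C}\,\ell^{2mp/(p-1)},
\]
where $C(m,p)$ depends only on $m$ and $p$. For fixed $m,p$ and large $k$, this is at most $k^{C_2+2mbp/(p-1)}$ with $C_2$ universal.

Take $p=a$ and $m=\lfloor(a-C_2-1)/(2b)\rfloor$. Then the last exponent is at most $a$, and $2mb\ge a-C_2-3$. The squared error is at most
\[
2C_0mk^{1/m}/\ell\le2C_0m\,\ell^{-1+2/(a-C_2-3)}.
\]
For large $k$, this is at most $\ell^{-1+2/(a-C_2-4)}$. \qed

\subsection{Proof of Corollary~\ref{cor:var}}

Add independent $\normal(0,I)$ noise to every sample, so that now $\sigma_i^2\ge1$ for all $i$ and $\sigma_1^2\le2$. Let $N$ be $\ell$ plus the number of groups that Theorem~\ref{thm:general} needs in dimension $k$ when $\sigma/\epsilon=\sqrt\ell$. Put $\zeta=\alpha/(2k(100N)^2)$.

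By Chebyshev's inequality, $\poly(d,R,1/\zeta)$ unlabelled samples estimate
\[
\E xx^T=\sum_i\alpha_i\mu_i\mu_i^T+\Big(\sum_i\alpha_i\sigma_i^2\Big)I
\]
to spectral error $\zeta$ with probability $0.99$. Let $L$ be the span of the top $k$ eigenvectors of the estimate, and let $Q$ be the projection onto $L^\perp$. A multiple of the identity does not affect eigenvectors, so Lemma~\ref{lem:gapfree} applies to $A=\sum_i\alpha_i\mu_i\mu_i^T$. Since $QAQ$ has rank at most $k$, we get $\sum_i\alpha_i\|Q\mu_i\|^2\le2k\zeta$. Hence both $\|Q\mu_1\|$ and $\sum_i\alpha_i\|Q\mu_i\|$ are at most $1/(100N)$. Replacing each $\mu_i$ by its projection onto $L$ therefore changes the joint law of the remaining $N$ samples by at most $0.01$ in total variation.

In the modified model, a sample from component $i$ has $d-k\ge Jk$ coordinates orthogonal to $L$. They form $J$ independent $\normal(0,\sigma_i^2I_k)$ vectors, independent of the coordinates in $L$. Use them as $z_1,\dots,z_J$ in \eqref{eq:split}, applied to the coordinates in $L$. This gives $J$ independent Gaussian samples in $L$ with mean $(I-Q)\mu_i$ and covariance $J\sigma_i^2I_k$.

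Now apply Theorem~\ref{thm:general} with $\sigma^2=2J$ and $\epsilon^2=2J/\ell$. With probability at least $0.92$, the error is at most $\epsilon+\|Q\mu_1\|\le2\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:mlr}}

Only Algorithm~\ref{alg:lift} has to change. Rescale the responses, slopes and $\nu$ so that $\rho^2+\sigma^2=1$, and put $u_i=\mu_i-\nu$. Given an unlabelled sample $(x,y)$, draw independent $z_1,\dots,z_{2t}\sim\normal(0,I)$ and set $x_j=x/\sqrt{2t}+z_j-\bar z$. The $x_j$ are independent standard Gaussian vectors. They are independent of the hidden index and the noise $\xi$, and their sum is $\sqrt{2t}\,x$. So on component $i$,
\[
\psi:=\sqrt{2t}\,(y-\inr{x}{\nu})=\sum_{j=1}^{2t}\inr{u_i}{x_j}+\sqrt{2t}\,\xi .
\]
At step $s$, let
\[
Y=(V_{s-1}^T\otimes I)(x_1\otimes\dots\otimes x_s),\qquad Y'=(V_{s-1}^T\otimes I)(x_{t+1}\otimes\dots\otimes x_{t+s}).
\]
Let $\hat A$ be the symmetrized average of $(-1)^s\cos(\psi)\,YY'^T$ over $n_0$ fresh samples.

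With $\mathrm i=\sqrt{-1}$, we have $\E e^{\mathrm i\inr{u_i}{x_j}}=e^{-\|u_i\|^2/2}$ and $\E\,x_je^{\mathrm i\inr{u_i}{x_j}}=\mathrm iu_ie^{-\|u_i\|^2/2}$. Multiplying these over $j$, including the factor $e^{-t\sigma_i^2}$ from the noise, and taking real parts gives
\[
A:=\E\hat A=\sum_{i=1}^k\alpha_i\,e^{-t(\|u_i\|^2+\sigma_i^2)}\,y_iy_i^T,\qquad\text{where }y_i=(V_{s-1}^T\otimes I)u_i^{\otimes s}.
\]
This matrix is positive semi-definite of rank at most $k$. Since $\|u_1\|^2+\sigma_1^2\le1$, it satisfies $A\succeq\alpha e^{-t}y_1y_1^T$. Also $\E\|Y\|^2\|Y'\|^2\le(kd)^2$, so $\E\|\hat A-A\|_F^2\le(kd)^2/n_0$.

Take $\zeta=\alpha e^{-t}\eta^{2t}/(2t^2)$ and $n_0=\lceil t(kd)^2/(\delta\zeta^2)\rceil$. Lemma~\ref{lem:gapfree} then gives \eqref{eq:step} for all $s$ with probability at least $1-\delta$. So Lemma~\ref{lem:lift} holds for this variant, with its sample bound multiplied by at most $e^{2t}$. The proof of Theorem~\ref{thm:general} applies without change. \qed

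\section{Proofs of the Lower Bounds}\label{app:lower}

We use Assouad's lemma in the following form. We call $s,s'\in\{\pm1\}^D$ \emph{neighbours} if they differ in one coordinate, and we regard $\R^D$ as a subspace of $\R^d$.

\begin{lemma}\label{lem:assouad}
For each $s\in\{\pm1\}^D$, let $\mathbb P_s$ be the law of all the data in an instance with $\mu_1=\theta s$, where $\theta>0$. Suppose that neighbouring laws are within $0.4$ in total variation. Then for any estimator there is an $s$ with $\mathbb P_s(\|\hat\mu_1-\mu_1\|^2\ge\theta^2D/10)\ge0.2$.
\end{lemma}
\begin{proof}
Take $s$ uniformly at random, and let $N$ count the coordinates in which the sign of $\hat\mu_1$ differs from $s$. Each coordinate is wrong with probability at least $(1-0.4)/2$, so $\E N\ge0.3D$. Since $N\le D$, we get $\Pr(N\ge D/10)\ge0.2$. Finally, $\|\hat\mu_1-\theta s\|^2\ge\theta^2N$.
\end{proof}

A \emph{$(D,r)$-design} is a subgroup $\mathcal C$ of $\{\pm1\}^D$ under coordinatewise multiplication, with $|\mathcal C|\le k$, on which $\prod_{j\in F}z_j$ averages to zero whenever $1\le|F|\le r$. Deleting coordinates preserves this property, so we may always reduce $D$ to $\min\{D,d\}$. We use three standard constructions.
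\begin{enumerate}
\item[(i)] For $D=\lfloor\log_2k\rfloor$, the whole cube is a $(D,r)$-design for every $r$.
\item[(ii)] A design exists if $D\ge r$ and $(eD/r)^r\le k/2$. Indeed, let $\mathcal C$ be generated by $\lfloor\log_2k\rfloor$ independent uniform points. A nonconstant character averages to zero unless it equals one on every generator, which has probability less than $2/k$. There are at most $(eD/r)^r$ characters to consider.
\item[(iii)] If $k^{1/m}\ge2$, there is a $(D,2m)$-design with $k^{1/m}/4\le D\le k^{1/m}$. Indeed, for $q\ge1$ the dual of the binary BCH code of length $2^q-1$ and designed distance $2m+1$ has at most $2^{qm}$ words, and any $2m$ or fewer of its coordinates are independent and uniform [\citealt{ABI}]. Take $q=\lfloor(\log_2k)/m\rfloor$.
\end{enumerate}

\subsection{Lower Bounds in Theorem~\ref{thm:law}}

\begin{lemma}\label{lem:coset}
Suppose that there is a $(D,r)$-design with $D\le d$. If either $r\ge D$ or $n\,(D/(5r\ell))^r\le1/100$, then $\risk(\ell,n,k,d)\ge D/(160\ell)$.
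\end{lemma}
\begin{proof}
We may take $n\ge1$. Let $\theta=1/(4\sqrt\ell)$. For $s\in\{\pm1\}^D$, let $f_s$ be the uniform mixture of $\normal(\theta sz,I)$ over $z\in\mathcal C$. The target is the component with mean $\theta s$, and its weight is at least $1/k$.

Let $\bar f$ be the corresponding mixture over the whole cube, which is a product measure. The density of $\normal(\theta s,I)$ with respect to $\bar f$ is $\prod_{j\le D}(1+s_j\tanh\theta x_j)$. Averaging over the coset gives
\[
\frac{df_s}{d\bar f}(x)=1+\sum_{|F|>r}c_F\prod_{j\in F}\tanh\theta x_j,\qquad|c_F|\le1 .
\]
Under $\bar f$, the variables $\tanh\theta x_j$ are independent with mean zero. Their variance is at most $\theta^2(1+\theta^2)\le\gamma$, where $\gamma=1/(15\ell)$. Hence $\chi^2(f_s\|\bar f)\le\sum_{j>r}\binom Dj\gamma^j$.

This sum is zero if $r\ge D$. Otherwise the hypothesis implies that $w=r/(\gamma D)$ is at least one, and the sum is at most
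\[
w^{-r}(1+w\gamma)^D\le(e\gamma D/r)^r\le(D/(5r\ell))^r .
\]
In both cases the Kullback--Leibler divergence of $n$ unlabelled samples from $\bar f^{\otimes n}$ is at most $1/100$. By Pinsker's inequality and the triangle inequality, the laws of the unlabelled data for any two values of $s$ are within $0.15$ in total variation.

For neighbours, the labelled data have divergence $2\ell\theta^2=1/8$, and so total variation distance at most $1/4$. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

{\bf Part (a):}
We may assume that $n\ge\max\{100,k,2\ell\}$. Let $r=\lceil3\log n/\log2\ell\rceil$, so that $(2\ell)^r\ge100nk$ and $r\le4\log n/\log2\ell$. Put $y=(\log k)/r$. Then $e^{y/2}\ge(2\ell)^{\log k/(8\log n)}$. It therefore suffices to satisfy Lemma~\ref{lem:coset} with $D\ge c\min\{d,e^{y/2}\log k\}$. Its hypotheses are preserved when $D$ is reduced to $\min\{D,d\}$.

If $y\le2$, we use the whole cube from (i), which is a $(D,D)$-design. If $y>2$, let $D=\lfloor re^y/(2e)\rfloor$. Then $D\ge r$ and $(eD/r)^r\le k/2$, so (ii) gives a $(D,r)$-design. Moreover $n(D/(5r\ell))^r\le nk(5\ell)^{-r}\le1/100$. Finally,
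\[
D\ge\frac{re^y}{4e}=\frac{e^y\log k}{4ey}\ge\frac{e^{y/2}\log k}{4e}.
\]

{\bf Part (b):}
Let $m=\lceil(a+3)/(2b)\rceil$, so that $a+3\le2mb\le a+5$. Use (iii), with $r=2m$. Then $D\le d$, and
\[
n(D/(5r\ell))^r\le nk^2\ell^{-2m}\le2/k .
\]
For large $k$, Lemma~\ref{lem:coset} gives $\risk\ge k^{1/m}/(640\ell)\ge\ell^{-1+2/(a+6)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling we take $\sigma=1$. By (i) and (iii), there is a $(D,2m)$-design $\mathcal C$ with
\[
c\min\{d,\max\{k^{1/m},\log k\}\}\le D\le d .
\]
For $s\in\{\pm1\}^D$, let $h_s$ put mass $(1\pm4\epsilon s_j)/(2D)$ on $\pm\sqrt D\,e_j$, for each $j\le D$. Its covariance is at most $I$, and its mean is $\theta s$ with $\theta=4\epsilon/\sqrt D$. Consider the uniform mixture of $h_{sz}$ over $z\in\mathcal C$, with target $h_s$.

The probabilities under $h_s$ are affine functions of $s$. So the probability of any $2m$-tuple is a polynomial in $s$ of degree at most $2m$, and its average over a coset of $\mathcal C$ equals its average over the cube. The distribution of a group is therefore the same for every $s$.

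For neighbours, one labelled sample has divergence $\frac{4\epsilon}D\log\frac{1+4\epsilon}{1-4\epsilon}\le48\epsilon^2/D$. If $\ell\le D/(150\epsilon^2)$, then Pinsker's inequality bounds the total variation distance by $0.4$. By Lemma~\ref{lem:assouad}, in some instance the squared error is at least $1.6\epsilon^2$ with probability at least $0.2$.

For regression, take $D=\min\{d,\lfloor\log_2k\rfloor\}$, and again put $\theta=4\epsilon/\sqrt D$. Use the uniform mixture of all slopes $\theta s$, each with noise level $1/2$. The mixture does not depend on the choice of target, and $2(\|\mu_1\|^2+\sigma_1^2)\le1$. For neighbours, one labelled sample has divergence $128\epsilon^2/D$. The same conclusion follows when $\ell\le D/(400\epsilon^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}

Let $Z$ be distributed according to the $k$-point Gauss--Hermite quadrature rule. It is symmetric, its first $2k-1$ moments are those of $\normal(0,1)$, and its higher even moments are no larger than those of $\normal(0,1)$. In particular $\E e^{Z^2/4}\le\sqrt2$.

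The Paley--Zygmund inequality gives $\Pr(Z^2\ge1/2)\ge1/12$, and Markov's inequality gives $\Pr(|Z|>3)\le1/27$. So some node $z_1\in[1/\sqrt2,3]$ has weight at least $1/(22k)$. For $v=s/\sqrt d$ with $s\in\{\pm1\}^d$, let $f_s$ be the mixture of $\normal(Zv/\sqrt2,\ I-vv^T/2)$ over $Z$. The target is the component with $Z=z_1$.

Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula and Cram\'er's bound $|h_j(z)|\le1.09\,e^{z^2/4}$ give
\[
\chi^2\big(f_s\,\|\,\normal(0,I)\big)=\sum_{j\ge2k}2^{-j}\big(\E h_j(Z)\big)^2\le5\cdot4^{-k}.
\]
As in Lemma~\ref{lem:coset}, the laws of the unlabelled data are within $0.15$ of each other in total variation.

The divergence between the targets for $v$ and $v'$ is at most $5\|v-v'\|^2$, which is $20/d$ for neighbours. So the laws of the labelled data for neighbours are within $1/4$. Apply Lemma~\ref{lem:assouad} with $\theta=z_1/\sqrt{2d}$. In some instance the squared error is at least $z_1^2/20>1/49$ with probability at least $0.2$. \qed

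\end{appendices}

\end{document}
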